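\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\T}{^\intercal}
\newcommand{\Round}{\operatorname{Round}}

\title{Von Neumann's Reduction to Zero-Sum Games\\ Extends to All Linear Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Von Neumann reduced the assignment problem to a zero-sum game in which one player solves the primal linear program (LP), the other solves the dual, and the value of the game is the reciprocal of the optimum. Adler, Bullinger, and Vazirani extended this reduction to two classes of LPs with sign restrictions and asked for a complete generalization.

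We give one. An arbitrary LP is solved by a single game, whose matrix is the scaled constraint matrix with two more rows and two more columns. The players' maximin strategies yield optimal primal and dual solutions, respectively, or a certificate that none exist. The value of the game is the reciprocal of the LP value after a known shift, and LPs of positive value need no shift. We prove that the two extra actions per player and the shift are both necessary for reductions of this form.

A second game reduces every integer LP without introducing large numbers, and we prove a matching lower bound on its size. For arbitrary real data with $m$ constraints and $n$ variables, we need $\lceil\min(m,n)/2\rceil+1$ calls to a game solver, whereas the recent reduction of Adler and von Stengel uses up to $m+n$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A finite zero-sum game is solved by a primal-dual pair of linear programs (LPs), one program for each player. In this way LP duality proves the Minimax Theorem of \citet{vN28}. Passing from an LP to a game is more delicate. The construction of \citet{Dan51} fails on some degenerate instances, and complete reductions were given by \citet{Adl13}, \citet{BR23}, \citet{vS24}, and most recently \citet{AvS26}. All of them treat the primal and the dual as one system of constraints. If the LP has an optimal solution, then a single player's strategy holds both the primal and the dual solution, and the game has value zero whatever the optimum is.

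The hide-and-seek game, by which \citet{vN53} solved the assignment problem, behaves differently. \citet{ABV24} identified three properties that set it apart:
\begin{enumerate}
\item The payoffs are the entries of the constraint matrix, with rows and columns rescaled.
\item The maximin strategies of one player are rescaled primal optima, and those of the other are rescaled dual optima.
\item The game value and the LP value are reciprocals.
\end{enumerate}
Their main theorem establishes these properties for $\max\{c\T x: Ax\le b,\ x\ge\zero\}$ when $b>\zero$ and $c>\zero$. They also treat $A\ge \zero$ by preprocessing, and they pose the case of arbitrary data as an open problem.

We solve this problem with the payoff matrix
\begin{equation}\label{eq:M}
M=\begin{pmatrix}
L^2A & L\one-L^2b & \zero\\
L\one\T-L^2c\T & 2L-L^2N & L\\
\zero\T & L & 0
\end{pmatrix},
\end{equation}
where $L>0$ is a scale and $N$ is a shift. Let $A$ be an $m\times n$ matrix, and write $\omega$ for the LP value when it exists. Our results are as follows.

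\begin{enumerate}
\item \emph{Arbitrary LPs} (Theorem~\ref{thm:main}). For all real $A,b,c$ and suitable $L,N$, any pair of maximin strategies of $M$ solves the LP. If an optimum exists, the two players hold a primal and a dual solution, and the game has value $1/(N+\omega)$. Otherwise, one player's strategy yields a certificate. We may take $N=0$ whenever some feasible point has positive objective value, as is the case for $b,c>\zero$. For rational data, $L$ and $N$ are explicit and the reduction is in NC.

\item \emph{No large numbers} (Theorem~\ref{thm:small}). The single-game reductions cited above use a number that is exponential in the dimension, and so does \eqref{eq:M}. A wider border avoids this: every payoff can be an input number, up to sign, or one of $0,1,-2$. To our knowledge, this is new even if the players are not required to have separate roles.

\item \emph{Real data} (Theorem~\ref{thm:real}). Without any a priori bound, $\lceil\min(m,n)/2\rceil$ auxiliary games yield a certificate or suitable $L$ and $N$. One more game then solves the LP. The reduction of \citet[Theorem~5]{AvS26} uses up to $m+n$ games.

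\item \emph{Optimality} (Theorem~\ref{thm:lower} and Proposition~\ref{prop:cont}). The departures from the three properties are forced. A reduction that borders the scaled constraint matrix needs two extra rows and two extra columns, and its value cannot always be $1/\omega$. The trade-off between border width and payoff size in our second game is tight up to a constant factor, for $n\times n$ integer programs whose entries may be as large as $n$ or larger. Finally, no game that depends continuously on the data can reveal the LP value, even if all signs are fixed.
\end{enumerate}

\paragraph{Related Work}
The closest works are those of \citet{ABV24} and \citet{AvS26}. Bounds on basic solutions were used for single-game reductions by \citet{Vas06} and \citet{Adl13}, and in the later papers cited above. Conic and semidefinite versions of the equivalence are studied by \citet{Dim23} and \citet{EITT26}.

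Two other constructions are related to \eqref{eq:M}. It is folklore that the Lagrangian of a solvable LP, restricted to two large simplices, is a matrix game of value $\omega$. That game separates the players, but it mixes $b$ and $c$ into the entries of $A$, and the observation presupposes an optimum. \Citet{vAG19} solve LPs approximately, given bounds on optimal solutions, by a binary search over games that each test one candidate value.

Several of our tools have earlier sources. The border in \eqref{eq:M} is akin to the big-$M$ initialization with one artificial variable and one bounding constraint \citep[see, e.g.,][]{MA89}. Replacing large coefficients by chains of constraints appears in the work of \citet{Ita78}. Projecting an approximate solution onto its nearly tight constraints is familiar from interior-point methods \citep{Ye92}. The elimination step in Section~\ref{sec:real} is due to \citet{Adl13} and \citet{AvS26}. What we add there is the separate treatment of primal and dual, the dimension count, and the computation of $L$ and $N$.

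\section{Preliminaries}\label{sec:prelim}

Vector inequalities are componentwise, $\|\cdot\|$ is the Euclidean norm, and $e_i$ is the $i$th unit vector. Given $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$, and $c\in\mathbb R^n$ with $m,n\ge1$, we study the pair
\[
(P)\quad \max\{c\T x: Ax\le b,\ x\ge\zero\},\qquad\qquad
(D)\quad \min\{b\T y: A\T y\ge c,\ y\ge\zero\}.
\]
We use the following standard facts \citep{Sch86}, with the terminology of \citet{ABV24} for certificates.
\begin{enumerate}
\item If both programs are feasible, then both have optimal vertices, with a common objective value $\omega$. We then call $(P,D)$ \emph{solvable}.
\item $(P)$ is infeasible if and only if some $z\ge\zero$ satisfies $A\T z\ge\zero$ and $b\T z<0$. Such a $z$ is an \emph{infeasibility certificate}.
\item $(D)$ is infeasible if and only if some $w\ge\zero$ satisfies $Aw\le\zero$ and $c\T w>0$. Such a $w$ is an \emph{unboundedness certificate}; it shows that $(P)$ is unbounded if it is feasible.
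\end{enumerate}
To \emph{solve} the LP is to produce an optimal primal-dual pair or one of the two certificates.

In the game with payoff matrix $M$, the row player (he) and the column player (she) choose probability vectors $p$ and $q$, and she pays him $p\T Mq$. We say that $p$ \emph{guarantees} $v$ if $M\T p\ge v\one$, and that $q$ guarantees $v$ if $Mq\le v\one$. The \emph{value} $v^*$ is the unique number that both players can guarantee, and the strategies that guarantee it are the \emph{maximin strategies}. By complementary slackness, an action that has positive probability in some maximin strategy yields exactly $v^*$ against every maximin strategy of the opponent.

The LPs \emph{in game form} associated with $M$ are
\[
\max\{\one\T\xi: M\xi\le\one,\ \xi\ge\zero\}\qquad\text{and}\qquad\min\{\one\T\eta: M\T\eta\ge\one,\ \eta\ge\zero\}.
\]
They are solvable if and only if $v^*>0$. Their value is then $1/v^*$, and their optimal solutions are exactly the maximin strategies divided by $v^*$ \citep[Theorem~3.1]{ABV24}.

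We will need to turn an approximate infeasibility certificate into an exact one. Let $F$ consist of $A\T$ stacked on the $m\times m$ identity matrix, so that $z$ is an infeasibility certificate if and only if $Fz\ge\zero$ and $b\T z<0$. Given $y\in\mathbb R^m$, number the rows of $F$ so that $f_1\T y\le\dots\le f_{m+n}\T y$. For $0\le j\le m+n$, let $z^j$ be the orthogonal projection of $y$ onto $\{z: f_1\T z=\dots=f_j\T z=0\}$. Define $\Round(y)$ to be the first $z^j$ with $Fz^j\ge\zero$. It exists because $z^{m+n}=\zero$.

\begin{definition}
A number $R\ge2$ is a \emph{bound} for $(P,D)$ if the following hold.
\begin{enumerate}[label=(B\arabic*)]
\item All vertices $x$ of $(P)$ and $y$ of $(D)$ satisfy $\one\T x,\ |c\T x|,\ \one\T y,\ |b\T y|\le R$. If $(P,D)$ is solvable and $\omega>0$, then $\omega\ge1/R$.
\item If $(P)$ is infeasible, some infeasibility certificate $z$ has $b\T z=-1$ and $\one\T z\le R$. If $(D)$ is infeasible, some unboundedness certificate $w$ has $c\T w=1$ and $\one\T w\le R$.
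\item If $y\ge\zero$, $A\T y\ge c-\one$, and $b\T y<-R$, then $\Round(y)$ is an infeasibility certificate.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:bound}
For any real data, every sufficiently large $R$ is a bound. If the entries of $A,b,c$ are rational, with common denominator $d$ and absolute value at most $\theta$, where $\theta\ge1$, then $R=(3(m+1)d\theta)^{m+1}$ is a bound.
\end{lemma}

\begin{proof}
Conditions (B1) and (B2) concern finitely many vectors, so they hold for large $R$. For rational data, every nonzero minor of $\left(\begin{smallmatrix}A&b\\ c\T&0\end{smallmatrix}\right)$, including the empty minor $1$, has absolute value between $d^{-(m+1)}$ and $((m+1)\theta)^{m+1}$. In (B2), choose $z$ and $w$ to be vertices of the polyhedra of normalized certificates. Then each of $x,y,z,w$ has at most $m+1$ nonzero entries. By Cramer's rule, these entries, as well as $c\T x$ and $b\T y$, are quotients of two minors, up to sign. So (B1) and (B2) hold once $R\ge(m+1)((m+1)d\theta)^{m+1}$.

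For (B3), let $\alpha$ be at least $\|b\|$, all $\|f_i\|$, and all $|c_j|+1$. Then $Fy\ge-\alpha\one$. Put $\delta_j=1+\|y-z^j\|$, so that $\delta_0=1$. Suppose that $z^j$ is rejected, that is, $f_i\T z^j<0$ for some $i$. Necessarily $i>j$, and hence
\[
-\alpha\le f_{j+1}\T y\le f_i\T y<\alpha\|y-z^j\|.
\]
This gives $|f_{j+1}\T y|\le\alpha\delta_j$ and $|f_{j+1}\T z^j|\le2\alpha\delta_j$. Let $\tau\le\alpha$ be the distance of $f_{j+1}$ from the span of $f_1,\dots,f_j$. If $\tau=0$, then $z^{j+1}=z^j$. Otherwise $\|z^{j+1}-z^j\|=|f_{j+1}\T z^j|/\tau$, and so $\delta_{j+1}\le(3\alpha/\tau)\delta_j$.

At most $m$ steps have $\tau>0$. The product of these distances is the square root of the Gram determinant of some linearly independent rows of $F$. Let $\beta>0$ be the least such square root over all independent sets of rows, counting $1$ for the empty set. Then $z=\Round(y)$ satisfies $\|y-z\|\le(3\alpha)^m/\beta$. Hence $b\T z<0$ once $R\ge\alpha(3\alpha)^m/\beta$. For rational data we may take $\alpha=(m+1)\theta$, and we have $\beta\ge d^{-m}$. The stated $R$ meets both requirements.
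\end{proof}

\section{Completing von Neumann's Reduction}\label{sec:main}

We begin with the game \eqref{eq:M}. We then remove its large numbers, and finally show how to find its parameters when no bound is available.

\subsection{Arbitrary Objective and Constraint Vectors}\label{sec:arbitrary}

Write the strategies in the game \eqref{eq:M} as $p=(\eta,s,\rho)$ and $q=(\xi,t,\sigma)$, where $\eta\in\mathbb R^m$ and $\xi\in\mathbb R^n$. Since the entries of a strategy sum to one,
\begin{equation}\label{eq:pay}
Mq=\begin{pmatrix}L^2(A\xi-tb)+Lt\one\\ L(1+t)-L^2(c\T\xi+Nt)\\ Lt\end{pmatrix},
\qquad
M\T p=\begin{pmatrix}L^2(A\T\eta-sc)+Ls\one\\ L(1+s)-L^2(b\T\eta+Ns)\\ Ls\end{pmatrix}.
\end{equation}
The last row of $M$ is nonnegative, so $v^*\ge0$.

Feasible points give strategies as follows. Let $x$ be feasible for $(P)$, put $\zeta=N+c\T x$, and suppose that $\one\T x\le L\zeta-1$. Then $\zeta>0$, and
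\[
q(x)=\frac1{L\zeta}\,\bigl(x,\ 1,\ L\zeta-1-\one\T x\bigr)
\]
is a strategy. By \eqref{eq:pay}, the last two entries of $Mq(x)$ equal $1/\zeta$ and the others are at most $1/\zeta$. So $q(x)$ guarantees $1/(N+c\T x)$. If $y$ is feasible for $(D)$ and $\one\T y\le L(N+b\T y)-1$, the same formula with $\zeta=N+b\T y$ defines a row strategy $p(y)$, which guarantees $1/(N+b\T y)$.

\begin{proposition}\label{prop:exact}
Let $(P,D)$ be solvable, and put $T=L(N+\omega)-1$. Suppose that there are optimal solutions $x^\circ,y^\circ$ with $\one\T x^\circ<T$ and $\one\T y^\circ<T$. Then $v^*=1/(N+\omega)$. The maximin strategies are exactly the vectors $q(x)$ and $p(y)$ for optimal solutions $x$ and $y$ with $\one\T x\le T$ and $\one\T y\le T$.
\end{proposition}

\begin{proof}
All the listed strategies guarantee $1/(N+\omega)$, and each player has at least one of them. So this number is the value, and they are maximin strategies.

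Conversely, let $q=(\xi,t,\sigma)$ be a maximin strategy. The strategy $p(y^\circ)$ plays each of the last two rows with positive probability, so the last two entries of $Mq$ equal $v^*$. By \eqref{eq:pay}, this means $Lt=v^*>0$ and $L(c\T\xi+Nt)=1$. The first $m$ entries now give $A\xi\le tb$. Thus $x=\xi/t$ is feasible, and $N+c\T x=1/(Lt)=N+\omega$. Hence $x$ is optimal. Since $q$ is a probability vector, $\one\T x\le T$ and $q=q(x)$. The same argument, using $q(x^\circ)$, applies to the row player.
\end{proof}

\begin{theorem}\label{thm:main}
Let $A,b,c$ be arbitrary and let $R$ be a bound for $(P,D)$. Consider the game \eqref{eq:M} with $L\ge4R^2$ and $N=2R$, and let $v^*\ge0$ be its value.
\begin{enumerate}
\item Let $(\eta,s,\rho)$ and $(\xi,t,\sigma)$ be any maximin strategies.
\begin{enumerate}
\item If $0<v^*<1$, then $\bigl(\frac L{v^*}\xi,\frac L{v^*}\eta\bigr)$ is an optimal primal-dual pair.
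\item If $v^*=0$, then $\xi$ is an unboundedness certificate.
\item If $v^*\ge1$, then $s>0$ and $\Round(\eta/s)$ is an infeasibility certificate.
\end{enumerate}
\item The three cases arise as follows.
\begin{enumerate}
\item If $(P,D)$ is solvable, then $v^*=1/(N+\omega)\in(0,1)$. The maximin strategies are those of Proposition~\ref{prop:exact}, and every optimal vertex of $(P)$ or $(D)$ gives one.
\item If $(D)$ is infeasible, then $v^*=0$.
\item If $(D)$ is feasible and $(P)$ is infeasible, then $v^*\ge1$.
\end{enumerate}
\item Suppose that $(P)$ has a feasible point with $c\T x>0$, and take $N=0$ instead. If $(P,D)$ is solvable, then $v^*=1/\omega$, and maximin strategies correspond to optimal solutions as in 1-(a) and 2-(a). Otherwise $v^*=0$ and $\xi$ is an unboundedness certificate.
\end{enumerate}
\end{theorem}

\begin{proof}
We start with Part 2, on which Part 1 depends.
\begin{enumerate}[leftmargin=3.2em]
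\item[2-(a).] By (B1), $N+\omega\ge R\ge2$. Hence $T\ge4R^3-1>R$, and every optimal vertex has coordinate sum below $T$. Proposition~\ref{prop:exact} applies.

\item[2-(b).] Take $w$ as in (B2), and let $q=(w/L,\ 0,\ 1-\one\T w/L)$. This is a strategy, and \eqref{eq:pay} gives $Mq=(LAw,0,0)\le\zero$. So $v^*=0$.

\item[2-(c).] Let $y^\circ$ be a vertex of $(D)$, and take $z$ as in (B2). The number $\lambda=b\T y^\circ+N-1$ lies in $[R-1,3R-1]$. So $y=y^\circ+\lambda z$ is dual feasible, with $N+b\T y=1$ and $\one\T y\le3R^2\le L-1$. The strategy $p(y)$ guarantees $1$.

\item[1-(a).] The cases of Part 2 are exhaustive, so $(P,D)$ is solvable. By 2-(a), $\xi=(v^*/L)x$ and $\eta=(v^*/L)y$ for optimal solutions $x$ and $y$.

\item[1-(b).] Let $q=(\xi,t,\sigma)$, so that $Mq\le\zero$. The last entry in \eqref{eq:pay} forces $t=0$. The other entries then give $A\xi\le\zero$ and $c\T\xi\ge1/L$.

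\item[1-(c).] Let $p=(\eta,s,\rho)$, so that $M\T p\ge\one$. The last entry gives $Ls\ge1$. Put $y=\eta/s$. The first $n$ entries are positive, so $A\T y\ge c-\frac1L\one\ge c-\one$. The remaining entry is positive too, so
\[
b\T y+N<\frac{1+s}{Ls}\le2.
\]
Thus $b\T y<2-2R\le-R$, and (B3) applies.

\item[3.] If $(P,D)$ is solvable, then $\omega\ge1/R$ by (B1). So $T\ge4R-1>R$, and Proposition~\ref{prop:exact} applies. Otherwise $(D)$ is infeasible, and the proofs of 2-(b) and 1-(b) hold for every $N$.\qedhere
\end{enumerate}
\end{proof}

If $b>\zero$ and $c>\zero$, a small positive multiple of $e_1$ satisfies the hypothesis of Part 3. The exact reciprocal is therefore retained on the whole class covered by the main theorem of \citet{ABV24}.

\paragraph{The Role of the Border}
If the players use $\xi=tx$ and $\eta=sy$, the expected payment is
\[
L(s+t)-L^2st\,\bigl(N+c\T x+b\T y-y\T Ax\bigr).
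\]
So $x$ and $y$ compete in the Lagrangian of the LP, while $t$ and $s$ set the scales at which they are played. At a saddle point of the Lagrangian the bracket equals $N+\omega$. Each player then makes the other indifferent about the scale by choosing $Lt=1/(N+\omega)$ or $Ls=1/(N+\omega)$, which is where the reciprocal comes from. The last action absorbs the unused probability. Von Neumann's game can do without it because, after rescaling, the coordinate sum of a solution is its objective value.

\subsection{Avoiding Large Numbers}\label{sec:small}

The players can be made to generate the large numbers themselves. Fix an integer $K\ge2$, a bound $R$, and an integer $h$ with $H:=K^h\ge6R$. Give each player extra actions numbered $0,\dots,3h$, and consider
\begin{equation}\label{eq:MK}
M_K=\begin{pmatrix}A&\one e_0\T-be_h\T\\ e_0\one\T-e_hc\T&W\end{pmatrix},
\qquad
W_{ij}=\begin{cases}1&\text{if }i+j=3h,\\-K&\text{if }i+j=3h-1,\\0&\text{otherwise.}\end{cases}
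\end{equation}
Every payoff is one of $a_{ij},-b_i,-c_j,0,1,-K$. Let $\gamma_i=1+K+\dots+K^i$, and put $\bar L=\gamma_h$ and $\bar N=\gamma_0+\dots+\gamma_{3h}$. Note that $\bar L<2H$.

\begin{theorem}\label{thm:small}
Let $(\eta,s)$ and $(\xi,t)$ be any maximin strategies of $M_K$, and let $v^*$ be its value.
\begin{enumerate}
\item If $(P,D)$ is solvable, then $v^*=1/(\bar N+\bar L^2\omega)>0$, and $\frac1{\bar Lv^*}(\xi,\eta)$ is an optimal primal-dual pair. Every pair of optimal vertices arises in this way.
\item If $(D)$ is infeasible, then $v^*=0$ and $\xi$ is an unboundedness certificate.
\item If $(D)$ is feasible and $(P)$ is infeasible, then $0<1/v^*\le\bar N-2\bar L^2R$, and $\Round(\eta/s_h)$ is an infeasibility certificate.
\end{enumerate}
Since $\omega\ge-R$ in the first case, $v^*$ determines which case holds.
\end{theorem}

\begin{proof}
Write $[\,\cdot\,]$ for an indicator, and set $t_{-1}=s_{-1}=0$. The LPs in game form for $M_K$ have the following constraints, where $0\le i\le3h$:
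\begin{align}
A\xi&\le t_hb+(1-t_0)\one, & t_i&\le1+Kt_{i-1}+[i=2h]\,c\T\xi-[i=3h]\,\one\T\xi,\label{eq:chainP}\\
A\T\eta&\ge s_hc+(1-s_0)\one, & s_i&\ge1+Ks_{i-1}+[i=2h]\,b\T\eta-[i=3h]\,\one\T\eta.\label{eq:chainD}
\end{align}
We call those on the right \emph{chain constraints}. Let $\varepsilon_i\ge0$ be the slack of the $i$th chain constraint in \eqref{eq:chainD}. Multiply that constraint by $\gamma_{3h-i}$ and sum over $i$. Since $\gamma_0=1$ and $\gamma_j-K\gamma_{j-1}=1$, we obtain
\begin{equation}\label{eq:total}
\one\T\eta+\one\T s=\bar N+\bar L\,b\T\eta+\sum_{i=0}^{3h}\gamma_{3h-i}\,\varepsilon_i.
\end{equation}
Likewise, $\one\T\xi+\one\T t=\bar N+\bar L\,c\T\xi$ whenever all chain constraints in \eqref{eq:chainP} are tight.

Let $x$ be feasible for $(P)$, with $c\T x\ge-2R$ and $\one\T x\le4R^2$. Define its \emph{lift} by setting $\xi=\bar Lx$ and making all chain constraints tight. Then $t_i=\gamma_i$ for $i<2h$. In particular $t_0=1$ and $t_h=\bar L$, so \eqref{eq:chainP} holds. As $H\ge6R$, we also have
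\[
t_i\ge K^{i-2h}(H^2-4HR)>0\quad(2h\le i<3h),\qquad t_{3h}\ge H(H^2-4HR-8R^2)>0.
\]
So the lift is feasible, has $t>\zero$, and has objective value $\bar N+\bar L^2c\T x$. In the same way, a dual feasible $y$ with $b\T y\ge-2R$ and $\one\T y\le4R^2$ has a lift that satisfies \eqref{eq:chainD}, has $s>\zero$, and has objective value $\bar N+\bar L^2b\T y$.

\begin{enumerate}
\item The lifts of any two optimal vertices of $(P)$ and $(D)$ have the same objective value $\bar N+\bar L^2\omega$. Hence they are optimal, and this number is $1/v^*$. Divide the given strategies by $v^*$. The lifts use all extra actions, so all chain constraints are tight by complementary slackness. Therefore $t_0=1$, $t_h=\bar L$, $A\xi\le\bar Lb$, and $\bar N+\bar Lc\T\xi=\bar N+\bar L^2\omega$. This shows that $\xi/\bar L$ is optimal. The argument for $\eta/\bar L$ is the same.

\item The extra row $3h$ is nonnegative, so $v^*\ge0$. The system $M_K(\xi,t)\le\zero$ reads
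\[
A\xi\le t_hb-t_0\one,\qquad t_i\le Kt_{i-1}+[i=2h]\,c\T\xi-[i=3h]\,\one\T\xi.
\]
With $w$ as in (B2), it is satisfied by $\xi=w$ together with $t_i=0$ for $i<2h$, $t_i=K^{i-2h}$ for $2h\le i<3h$, and $t_{3h}=H-\one\T w\ge0$. Normalizing this vector shows that $v^*=0$. Any maximin strategy satisfies the same system. By induction it has $t_i=0$ for $i<2h$, and so $A\xi\le\zero$. If $c\T\xi\le0$, the induction continues up to $i=3h-1$ and ends with $t_{3h}+\one\T\xi\le0$. All probabilities would then vanish. Hence $c\T\xi>0$.

\item Let $y^\circ$ be a vertex of $(D)$, and take $z$ as in (B2). The dual feasible point $y=y^\circ+(b\T y^\circ+2R)z$ has $b\T y=-2R$ and $\one\T y\le R+3R^2\le4R^2$. Its lift shows that $v^*>0$ and $1/v^*\le\bar N-2\bar L^2R$.

Divide the given row strategy by $v^*$, so that it satisfies \eqref{eq:chainD}. The chain constraints give $s_h=\bar L+\sum_{i\le h}K^{h-i}\varepsilon_i$ and $s_h\ge s_0\ge1$. For $i\le h$ we have $\gamma_{3h-i}\ge H^2K^{h-i}\ge2\bar LR\,K^{h-i}$. Thus \eqref{eq:total} yields
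\[
\bar L\,b\T\eta\le-2\bar L^2R-2\bar LR\,(s_h-\bar L)=-2\bar LR\,s_h.
\]
So $y'=\eta/s_h$ has $b\T y'\le-2R$. By \eqref{eq:chainD} and $s_0\le s_h$, it also has $A\T y'\ge c-\one$. Now (B3) applies.\qedhere
\end{enumerate}
\end{proof}

Suppose that the data are integers of absolute value at most $\theta$, for an integer $\theta\ge2$. By Lemma~\ref{lem:bound}, each player needs
\begin{equation}\label{eq:width}
O\!\left(1+\frac{m\log(m\theta)}{\log K}\right)
\end{equation}
extra actions. With $K=\theta$, no payoff exceeds $\theta$ in absolute value. The number of extra actions is then $O(m\log(m+1))$ regardless of $\theta$, and it is $O(m)$ if $\theta\ge m$.

\subsection{Real Data}\label{sec:real}

Theorem~\ref{thm:main} holds for real data, but Lemma~\ref{lem:bound} gives an efficiently computable $R$ only in the rational case. We now use a game solver to find the parameters. A \emph{call} returns an arbitrary pair of maximin strategies of a given game. All other work in this subsection consists of polynomially many arithmetic operations and comparisons, and the arguments are valid over any ordered field.

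The first step is an algorithmic form of the complementarity theorem of \citet{Tuc56}.

\begin{lemma}\label{lem:tucker}
Let $V$ be a subspace of $\mathbb R^\ell$, given by a basis, and let $r=\min(\dim V,\dim V^\perp)$. Nonnegative vectors $u\in V$ and $u'\in V^\perp$ with $u+u'>\zero$ can be found with at most $\lfloor r/2\rfloor$ calls. Each game has at most $\dim V^\perp$ rows and $\dim V$ columns.
\end{lemma}

\begin{proof}
Suppose that we know nonnegative vectors $f\in V$ and $g\in V^\perp$, not both zero. Their supports $S$ and $Z$ are disjoint. Let $E$ be the set of remaining indices. The spaces
\[
V'=\{u_E: u\in V,\ u_Z=\zero\}\qquad\text{and}\qquad\{u'_E: u'\in V^\perp,\ u'_S=\zero\}
\]
are orthogonal complements in $\mathbb R^E$, of dimensions at most $\dim V$ and $\dim V^\perp$. A solution for $V'$ extends, by Gaussian elimination, to $u\in V$ and $u'\in V^\perp$ with $u_Z=\zero$ and $u'_S=\zero$. Adding large enough multiples of $f$ to $u$ and of $g$ to $u'$ gives a solution for $V$. So we may recurse on $V'$, which has fewer coordinates. The recursion stops when none are left.

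If $V$ or $V^\perp$ contains a unit vector, we take this step with that vector and the zero vector, at no call. Otherwise $r\ge1$. After permuting coordinates, write $V=\{(x,-Qx)\}$ and $V^\perp=\{(Q\T y,y)\}$. Find maximin strategies $p,q$ and the value $v$ of the game $Q$. If $r=1$, then $Q$ has one row or one column, and this needs no call.

If $v>0$, put $y=p+\epsilon\one$ with $\epsilon=|v|/(1+\sum_{i,j}|Q_{ij}|)$. Then $u=\zero$ and $u'=(Q\T y,y)>\zero$ form a solution. The case $v<0$ is symmetric. If $v=0$, we take the step with $f=(q,-Qq)$ and $g=(Q\T p,p)$, which are both nonzero. Since $V^\perp$ contains no unit vector, no coordinate vanishes on all of $V$. So imposing $u_Z=\zero$ lowers the dimension. The projection to $E$ lowers it again, because it maps $f$ to zero. Hence $\dim V'\le\dim V-2$, and the same holds for the complements by symmetry. Thus each call is made with $r\ge2$, and it either ends the recursion or lowers $r$ by at least two.
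\end{proof}

\begin{theorem}\label{thm:real}
For arbitrary real data, at most $\lceil\min(m,n)/2\rceil$ calls yield an infeasibility certificate, an unboundedness certificate, or parameters $L,N$ that satisfy the hypothesis of Proposition~\ref{prop:exact}. Hence $\lceil\min(m,n)/2\rceil+1$ calls solve the LP. No game has more than $2m+1$ rows or $2n+1$ columns.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:tucker} to the two pairs
\begin{align*}
V_1&=\{(x,\ t,\ tb-Ax)\}, & V_1^\perp&=\{(A\T z,\ -b\T z,\ z)\},\\
V_2&=\{(w,\ c\T w,\ -Aw)\}, & V_2^\perp&=\{(A\T y-sc,\ s,\ y)\}.
\end{align*}
In both cases $r\le\min(m,n)+1$, so each run makes at most $\lceil\min(m,n)/2\rceil$ calls. The runs can share their calls. To solve two games at once, add constants to make their payoffs positive, and place the two matrices on the diagonal of a block matrix. The LPs in game form split into two independent parts, so each block of a maximin strategy is a positive multiple of a maximin strategy for that block.

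If the output has $-b\T z>0$ or $c\T w>0$, we have a certificate. Otherwise $t,s>0$, and we scale so that $t=s=1$. Then $x$ and $y$ are feasible, and $(P,D)$ is solvable. It remains to bound some optimal solution of each program.

Let $\tilde A=(A\ \ I)$, $\tilde w=(w,-Aw)$, and $\tilde y=(A\T y-c,\ y)$. The supports $S$ of $\tilde w$ and $Z$ of $\tilde y$ partition the $n+m$ indices, and $\tilde A\tilde w=\zero$. For every $x'\in\mathbb R^n$,
\begin{equation}\label{eq:gap}
b\T y-c\T x'=\tilde y\T(x',\ b-Ax').
\end{equation}
Let $x^*$ be optimal and put $\tilde x=(x^*,b-Ax^*)$. With $\Gamma=b\T y-c\T x$, equation \eqref{eq:gap} gives $\tilde x_j\le\Gamma/\tilde y_j$ for $j\in Z$. If $S$ is empty, this bounds $x^*$. Otherwise, compute by Gaussian elimination a matrix $G$ with $\tilde A_SG\tilde A_S=\tilde A_S$, and put
\[
\alpha=\|Gb\|_\infty+\sum_{j\in Z}\|G\tilde A_j\|_\infty\frac{\Gamma}{\tilde y_j},
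\qquad
\lambda=\frac{\alpha}{\min_{j\in S}\tilde w_j}.
\]
Replace $\tilde x_S$ by $G(b-\tilde A_Z\tilde x_Z)+\lambda\tilde w_S$. The equation $\tilde A\tilde x=b$ is preserved, because $b-\tilde A_Z\tilde x_Z$ lies in the range of $\tilde A_S$. The new $j$th entry lies in $[0,\alpha+\lambda\tilde w_j]$. By \eqref{eq:gap}, the objective value depends only on $\tilde x_Z$ and is unchanged. We have thus computed, without knowing $x^*$, upper bounds on all entries of some optimal solution of $(P)$.

The same argument for the data $(-A\T,-c,-b)$, with $z$ and $x$ in the roles of $w$ and $y$, bounds some optimal solution of $(D)$. Let $R'$ be an upper bound on both coordinate sums, and take $N=1-c\T x$ and $L=R'+2$. Then $N+\omega\ge1$, and so $T>R'$.
\end{proof}

\section{Discussion}\label{sec:discussion}

Our games differ from von Neumann's in having a border, a shift, and a bound on solutions. We show that each of these is needed, and then turn to the cost of the reduction.

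\subsection{Optimality of the Border}\label{sec:lower}

Fix $b$, $c$, and a class of $m\times n$ matrices $A$. A \emph{bordering scheme} assigns to $A$ the game
\[
M(A)=\begin{pmatrix}BAC&U\\U'&W\end{pmatrix},
\]
where $B$ and $C$ are positive diagonal matrices. The matrices $B,C,U,U',W$ may depend on $b$, $c$, and the class in any way, but not on $A$. We require functions $v$, $\mu>0$, and $\nu>0$ with the following property. Whenever the LP is solvable with value $\omega$, the game has value $v(\omega)$, and for every pair $(p,q)$ of maximin strategies there are optimal solutions $x,y$ with
\[
(q_1,\dots,q_n)=\mu(\omega)C^{-1}x,\qquad(p_1,\dots,p_m)=\nu(\omega)B^{-1}y.
\]
Nothing is required for unsolvable LPs. For $b,c>\zero$, the reduction of \citet{ABV24} is such a scheme, with an empty border and $v=\mu=\nu=1/\omega$. The games \eqref{eq:M} and \eqref{eq:MK} are such schemes for any class with a common bound $R$.

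\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item For all $m,n\ge2$ there are integer vectors $b,c$ with the following property. Every bordering scheme for the integer matrices with entries in $[-6,6]$ has at least two extra rows and at least two extra columns. Moreover, none has $v(\omega)=1/\omega$ for all $\omega\ne0$.
\item Let $m=n\ge3$, $b=e_1-e_2$, and $c=e_1$, and let $\theta\ge2$ be an integer. Suppose that a bordering scheme for the integer matrices with entries in $[-\theta,\theta]$ has at most $k$ extra actions per player, and that its payoffs are integers in $[-K,K]$, where $K\ge1$. Then
\[
\bigl((2k+4)K\bigr)^{2k+4}\ge\theta^{\,n-2}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\begin{enumerate}
\item Let $b=(1,-1)$, $c=(2,-1)$, and $A=\operatorname{diag}(a_1,-a_2)$ with $a_1,a_2>0$. For larger $m$ or $n$, pad $A$ with zeros, $b$ with entries $1$, and $c$ with entries $-1$. The added variables vanish at every optimum. The unique optimal solutions are $x=(1/a_1,1/a_2)$ and $y=(2/a_1,1/a_2)$, and $\omega=2/a_1-1/a_2$.

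Compare $(a_1,a_2)=(2,2)$ with $(a_1,a_2)=(3,6)$. Both have $\omega=1/2$, so they share $v,\mu,\nu$. Both entries of $x$ are smaller in the second instance, and hence so is the total probability of the original columns. There must therefore be an extra column. Suppose that there is only one. Its probability $t$ differs between the two instances. Rows $1$ and $2$ are played with positive probability, so both instances satisfy
\[
\mu B_{ii}b_i+U_it=v\qquad(i=1,2).
\]
It follows that $U_1=U_2=0$ and $\mu B_{11}=v=-\mu B_{22}$, which is impossible. Both entries of $y$ are also smaller in the second instance. By the same argument there must be an extra row, and a single one would force $2\nu C_{11}=v=-\nu C_{22}$.

For the last claim, let $a_2=1$ and raise $a_1$ from $1$ to $4$. No payoff decreases, so the game value does not decrease. However, $1/\omega$ falls from $1$ to $-2$.

\item Let $A_0$ and $A_1$ be given by the following constraints, with all remaining rows of $A_0$ equal to zero:
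\begin{align*}
A_0:&\quad x_1\le1,\quad-x_n\le-1,\quad x_n-x_1\le0;\\
A_1:&\quad x_1\le1,\quad-x_2\le-1,\quad\theta x_{i-1}-x_i\le0\quad(3\le i\le n).
\end{align*}
Both LPs have value $1$. Every optimal solution has $x_n=1$ in the first and $x_n\ge\theta^{n-2}$ in the second. Put $\pi=\mu(1)/C_{nn}>0$. In both games, every maximin strategy has $q_n=\pi x_n$ for some optimal $x$. The second game shows that $\pi\le\theta^{-(n-2)}$.

In the first game, every maximin strategy has $q_n=\pi$. Take an optimal vertex $(q,u)$ of $\min\{u: M(A_0)q\le u\one,\ \one\T q=1,\ q\ge\zero\}$, and let $J$ be the support of $q$. For some set $I$ of rows, $(q_J,u)$ solves a nonsingular square system
\[
\begin{pmatrix}M(A_0)_{IJ}&-\one\\ \one\T&0\end{pmatrix}\begin{pmatrix}q_J\\u\end{pmatrix}=\begin{pmatrix}\zero\\1\end{pmatrix}.
\]
As $A_0$ has rank $2$, the matrix $M(A_0)$ has rank at most $2k+2$. So this system has order at most $2k+4$. Its coefficients are integers in $[-K,K]$, and Cramer's rule gives $\pi\ge((2k+4)K)^{-(2k+4)}$.\qedhere
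\end{enumerate}
\end{proof}

Part 1 shows that the size of \eqref{eq:M} is exactly optimal among bordering schemes. By Part 2, integer payoffs must be exponentially large if the border has constant width.

Part 2 also matches Theorem~\ref{thm:small} for square programs with $K\ge\theta\ge n\ge3$. In this range,
\[
k+2\ \ge\ \frac{(n-2)\log\theta}{6\log K}.
\]
Indeed, this is clear if $k\ge n$, and otherwise it follows from $2k+4\le K^2$. The upper bound \eqref{eq:width} is $O(1+n\log\theta/\log K)$.

\subsection{The Need for a Bound}

\citet{ABV24} expected that rescaling alone would not reach all LPs. The next example confirms this for every construction that is continuous once the signs of the data are fixed. It has $c>\zero$ and only one negative entry in $b$.

\begin{proposition}\label{prop:cont}
For $a\in[1,2]$ and $\lambda\in(1,2)$, consider the solvable LPs with data
\[
A=\begin{pmatrix}1&-1\\-1&a\\ \lambda&\lambda\end{pmatrix},\qquad
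b=\begin{pmatrix}1\\-1\\3\end{pmatrix},\qquad
c=\begin{pmatrix}1\\1\end{pmatrix}.
\]
There is no continuous map from $(a,\lambda)$ to payoff matrices of a fixed size such that the LP value is a function of the game value.
\end{proposition}

\begin{proof}
The first two constraints add up to $(a-1)x_2\le0$. For $a>1$, the only feasible point is $(1,0)$, and the LP value is $1$. For $a=1$, the LP value is $3/\lambda>1$. Suppose that such a map exists. The game value $v(a,\lambda)$ is continuous, and $v(1,\cdot)$ must be injective. The image of $v(1,\cdot)$ is therefore an open interval. For $a>1$ close to $1$, this interval contains $v(a,3/2)$. Two LPs with different values then have the same game value, a contradiction.
\end{proof}

\subsection{Computational Considerations}

A strongly polynomial algorithm for linear programming has been announced in an unreviewed preprint \citep{OAI26}. We do not use it, but with such an algorithm a reduction could solve the LP without consulting any game. For this reason, \citet{AvS26} require for rational data that the game be constructed, and the answer recovered, in NC.

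Theorems~\ref{thm:main} and~\ref{thm:small} meet this requirement. Let $d$ be the product of the input denominators. The parameters and payoffs are then obtained by parallel integer arithmetic \citep{HAB02}. Optimal solutions and unboundedness certificates are recovered by rescaling. Computing $\Round$ takes one sort and $m+n+1$ projections, none of which depends on another. For each projection, we select a basis of $f_1,\dots,f_j$ by computing the ranks of all prefixes, and then invert its Gram matrix. Both tasks are in NC \citep{Mul87,Csa76}. Theorem~\ref{thm:real} is sequential, like the result it improves. It should be read as a count of calls for a reduction that otherwise performs only elementary linear algebra.

The games of \citet{BR23}, \citet{vS24}, and \citet{AvS26} retain one advantage: both kinds of certificate appear directly in their strategies. We can avoid $\Round$ at the cost of a second game, since the unboundedness certificates for the data $(-A\T,-c,-b)$ are exactly the infeasibility certificates for $(P)$. We do not know whether a single bordering scheme can display both kinds directly.

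\begin{thebibliography}{99}

\bibitem[Adler(2013)]{Adl13}
I.~Adler. The equivalence of linear programs and zero-sum games. \emph{International Journal of Game Theory}, 42:165--177, 2013.

\bibitem[Adler et~al.(2024)]{ABV24}
I.~Adler, M.~Bullinger, and V.~V. Vazirani. A generalization of von Neumann's reduction from the assignment problem to zero-sum games. arXiv:2410.10767, 2024.

\bibitem[Adler and von Stengel(2026)]{AvS26}
I.~Adler and B.~von Stengel. Simplified equivalence of linear programming and zero-sum games. arXiv:2612.00930, 2026.

\bibitem[Brooks and Reny(2023)]{BR23}
B.~Brooks and P.~J. Reny. A canonical game, 75 years in the making, showing the equivalence of matrix games and linear programming. \emph{Economic Theory Bulletin}, 11:171--180, 2023.

\bibitem[Csanky(1976)]{Csa76}
L.~Csanky. Fast parallel matrix inversion algorithms. \emph{SIAM Journal on Computing}, 5:618--623, 1976.

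\bibitem[Dantzig(1951)]{Dan51}
G.~B. Dantzig. A proof of the equivalence of the programming problem and the game problem. In \emph{Activity Analysis of Production and Allocation}, pages 330--335. Wiley, 1951.

\bibitem[Dimou(2023)]{Dim23}
N.~Dimou. On the equivalence of zero-sum games and conic programs. arXiv:2302.03066, 2023.

\bibitem[Elliott et~al.(2026)]{EITT26}
J.~Elliott, C.~Ickstadt, T.~Theobald, and E.~Tsigaridas. On the equivalence of semidefinite programming and zero-sum semidefinite games. arXiv:2604.22495, 2026.

\bibitem[Hesse et~al.(2002)]{HAB02}
W.~Hesse, E.~Allender, and D.~A.~M. Barrington. Uniform constant-depth threshold circuits for division and iterated multiplication. \emph{Journal of Computer and System Sciences}, 65:695--716, 2002.

\bibitem[Itai(1978)]{Ita78}
A.~Itai. Two-commodity flow. \emph{Journal of the ACM}, 25:596--611, 1978.

\bibitem[Monteiro and Adler(1989)]{MA89}
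R.~D.~C. Monteiro and I.~Adler. Interior path following primal-dual algorithms. Part I: Linear programming. \emph{Mathematical Programming}, 44:27--41, 1989.

\bibitem[Mulmuley(1987)]{Mul87}
K.~Mulmuley. A fast parallel algorithm to compute the rank of a matrix over an arbitrary field. \emph{Combinatorica}, 7:101--104, 1987.

\bibitem[OpenAI(2026)]{OAI26}
OpenAI. Strongly polynomial linear programming. Unreviewed preprint, November 24, 2026. As cited by Adler and von Stengel (2026).

\bibitem[Schrijver(1986)]{Sch86}
A.~Schrijver. \emph{Theory of Linear and Integer Programming}. Wiley, 1986.

\bibitem[Tucker(1956)]{Tuc56}
A.~W. Tucker. Dual systems of homogeneous linear relations. In \emph{Linear Inequalities and Related Systems}, pages 3--18. Princeton University Press, 1956.

\bibitem[van Apeldoorn and Gily\'en(2019)]{vAG19}
J.~van Apeldoorn and A.~Gily\'en. Quantum algorithms for zero-sum games. arXiv:1904.03180, 2019.

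\bibitem[Vaserstein(2006)]{Vas06}
L.~N. Vaserstein. Matrix games, linear programming, and linear approximation. arXiv:cs/0609056, 2006.

\bibitem[von Neumann(1928)]{vN28}
J.~von Neumann. Zur Theorie der Gesellschaftsspiele. \emph{Mathematische Annalen}, 100:295--320, 1928.

\bibitem[von Neumann(1953)]{vN53}
J.~von Neumann. A certain zero-sum two-person game equivalent to the optimal assignment problem. In \emph{Contributions to the Theory of Games II}, pages 5--12. Princeton University Press, 1953.

\bibitem[von Stengel(2024)]{vS24}
B.~von Stengel. Zero-sum games and linear programming duality. \emph{Mathematics of Operations Research}, 49:1091--1108, 2024.

\bibitem[Ye(1992)]{Ye92}
Y.~Ye. On the finite convergence of interior-point algorithms for linear programming. \emph{Mathematical Programming}, 57:325--335, 1992.

\end{thebibliography}

\end{document}
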